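# Distributed Observers for Linear Systems With Communication Latency: An Exact Condition for Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cao and Yin showed that, under collective strong detectability, distributed observers can be designed independently of the controllers when estimates are exchanged continuously and without delay. This paper determines when separation is possible if messages take time. The plant is discrete-time, linear, stabilizable and jointly detectable. Every input is known to some observer node, and data cross the network with a positive, bounded delay. We ask for one deterministic distributed observer that works with every globally Lipschitz, time-invariant or periodic, exponentially stabilizing state feedback, whichever observer node each controller reads. Without disturbances, it exists if and only if the plant has no eigenvalue outside the closed unit disk, or every node satisfies the classical unknown-input rank condition. Even when both conditions fail, one observer works with every finite-gain stabilizing controller that obeys an asymptotically homogeneous recursion. This covers linear dynamic, continuous piecewise affine and Lipschitz semialgebraic controllers, with bounded disturbances allowed. The observers constructed here use the global model, a known delay bound, exact communication and growing memory.

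**Index Terms**—Distributed state estimation, distributed control, separation principle, communication delay, nonlinear feedback.

## I. Introduction

### A. Separation With a Central Observer

Consider $x(t+1)=Ax(t)+Bu(t)$, $y=Cx$, and the observer

$$z(t+1)=Az(t)+Bu(t)+L(Cz(t)-y(t)),\qquad z(0)=0.\tag{1}$$

The error $z-x$ does not depend on $u$. If $A+LC$ is Schur, $z$ can therefore replace $x$ in any globally Lipschitz, globally exponentially stabilizing feedback. The controller can be exchanged without redesigning the observer.

### B. The Distributed Problem With Latency

In a network, an observer node learns remote inputs only after they have acted. It must either detect their effect in its own output or predict them. Prediction requires knowledge of the controllers, which separation withholds. The observer can learn a controller only by supplying estimates to it, and each response is applied to the plant. The question is whether this learning can always be completed.

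### C. Existing Solutions

*1) Designs that use the feedback gains:* Transmission delays are treated in [2], and rate-limited links in [3]. In both, the observer is built from given linear gains.

*2) Designs that treat remote inputs as unknown:* The observers of [4], [5] require a rank condition at every node. The discrete-time observer of [6] removes it, but has a residual error that depends on the number of communication rounds per step.

*3) Separation-based designs:* The closest work is that of Cao and Yin [1]. Their discontinuous adaptive consensus law gives separation from linear and sliding mode controllers, under collective strong detectability. A later linear design covers compact families of linear gains [7]. Both use continuous, instantaneous communication.

### D. Remaining Challenges

The consensus terms in [1], [7] overpower the missing inputs by acting fast enough. This mechanism is unavailable under latency. The works above do not decide whether another mechanism can replace it, or whether some plants admit no controller-independent observer of any form.

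### E. New Results on Distributed Separation

Theorem 1 settles this for globally Lipschitz periodic feedback, without disturbances and under Assumptions 1–3 below. Separation holds exactly when

$$\rho(A)\le1\qquad\text{or}\qquad \operatorname{rank}C_iB_{-i}=\operatorname{rank}B_{-i}\ \text{ for all }i,$$

where $B_{-i}$ collects the input channels unavailable to node $i$. Neither the graph nor the size of the delay appears. Necessity holds for all deterministic observers, with no restriction on memory or messages. Theorem 4 then shows that the obstruction disappears for controllers with a homogeneous limit at infinity.

Several tools are borrowed. The delayed sharing of data goes back to Witsenhausen [8]. Nearest-neighbor prediction, and counterexamples built along a trajectory, are used by Xie and Guo [9] for unknown plants; see [10] for networks. Here the unknown map is the controller, so a counterexample must defeat the observer while remaining globally stabilizing. Lemma 3 combines bounded controllability [11] with the noise-shaping idea of Güntürk [12].

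## II. Preliminaries

### A. Notation

Norms are Euclidean or induced, and $\rho(A)$ is the spectral radius. GES means globally exponentially stable, uniformly in the initial time. Signals vanish at negative times. For integers $t,s\ge0$, let

$$d_0(t,s)=\Big|\frac1{t+1}-\frac1{s+1}\Big|+\sum_{l\ge1,\ l\,\nmid\,t-s}2^{-l}.$$

This metric is totally bounded, and $d_0(t,s)<2^{-p}$ implies $t\equiv s\pmod p$. Ties in minimizations are broken by a fixed rule.

### B. Problem Formulation

The plant and the signals available to observer node $i\in\{1,\dots,N\}$ are

$$x(t+1)=Ax(t)+Bu(t)+B_vv(t),\qquad y_i=C_ix,\qquad u_i=S_iu.\tag{2}$$

Here $x\in\mathbb R^n$, $v$ is an unknown input, and $S_i$ selects components of $u$. The columns of $B$ for the remaining components form $B_{-i}$. Put $C=\operatorname{col}(C_i)_{i=1}^N$. Except in Lemma 2 and Theorem 4, $v\equiv0$.

A *law* is a map $\kappa(t,x)$ that is periodic in $t$, possibly with period one. Its nominal loop is

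$$x(t+1)=Ax(t)+B\kappa(t,x(t)).\tag{3}$$

The law is *admissible* if it is globally Lipschitz in $x$ and, for some $c>0$ and $\gamma\in(0,1)$, all solutions of (3) satisfy

$$\|x(t)\|\le c\gamma^{t-s}\|x(s)\|+c,\qquad t\ge s.$$

This includes exponential stabilization of an equilibrium or of a periodic reference.

As in [1], each controller node may read any one observer node. Such an assignment is called a *wiring*. Let $E_l$ be the coordinate projection onto the inputs whose controllers read node $l$, so that $\sum_lE_l=I$. Node $l$ is *read* if $E_l\ne0$. The applied input is

$$u(t)=\sum_lE_l\,\kappa(t,\hat x_l(t)).\tag{4}$$

An observer *serves* $\kappa$ if, for every $x(0)$, the state is bounded and $\hat x_i(t)-x(t)\to0$ for all $i$.

**Problem 1.** Decide whether one distributed observer serves every admissible law under every wiring.

**Problem 2.** Find an observer for a broad class of controllers that needs no spectral or rank condition and tolerates bounded $v$.

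### C. Communication Links

At time $t$, node $i$ obtains the record $(y_i(t),u_i(t-1))$. It then produces $\hat x_i(t)$ and its messages, after which $u(t)$ is applied. Messages arrive at time $t+1$ or later. Links may be directed and time-varying, on a schedule independent of the signals.

A *distributed observer* is any deterministic rule by which each node computes its estimate and messages from everything it has received. It may depend on the plant, but not on $\kappa$. Latency has the following consequence.

**(L)** Given the run up to the estimates at time $t$, the estimate $\hat x_i(t+1)$ depends on $u(t)$ only through $S_iu(t)$ and $C_iBu(t)$.

### D. Supporting Lemmas

**Lemma 1.** For a sequence $\phi(t)$ in a totally bounded metric space and any $D\ge1$, $\min_{s\le t-D}d(\phi(t),\phi(s))\to0$.

*Proof.* Otherwise, infinitely many times spaced at least $D$ apart give points whose mutual distances are bounded below. ∎

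**Lemma 2.** Let $\kappa$ be admissible, let $v$ be bounded, and put $\hat x_l=x+e_l$ in (4). There is a constant $c$, independent of the errors, such that

$$\|x(t)\|+\|u(t)\|\le c\Big(1+\max_{s\le t,\ l}\|e_l(s)\|\Big).\tag{5}$$

If $v\equiv0$, all $e_l\to0$, and (3) has a GES solution $x^*$, then $x-x^*\to0$.

*Proof.* Choose $T$ so that the exponential factor for (3) is at most $1/2$ after $T$ steps. Over $T$ steps, the Lipschitz property bounds the deviation from (3) by a constant times the largest value of $\|e_l\|+\|v\|$ in that interval. Iterating this estimate for $x$, or for $x-x^*$, proves the claims. ∎

**Lemma 3.** Let $\rho(A)\le1$ and $V\subset\mathbb R^n$. Suppose that from every initial state the system $x(t+1)=Ax(t)+\omega(t)$, $\omega(t)\in V$, has a solution that eventually stays in one fixed ball. Let $V_0$ be a dense subset of $V$. Then there are a finite set $V_1\subset V_0$ and a constant $c$ such that inputs from $V_1$ steer any $x$ into the ball of radius $c$ within $c(1+\|x\|)$ steps.

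The proof is in Section VI-A.

### E. Main Assumptions

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** $(A,C)$ is detectable, and every component of $u$ is available to at least one node.

**Assumption 3.** For a known $D\ge1$, every record can be relayed to every node within $D$ steps.

Assumption 3 holds, for example, on uniformly jointly strongly connected digraphs with bounded link delays.

At time $t$, every node can thus know $u(s)$ for $s<t-D$ and compute $z(t-D)$ from (1). Choose $L$ so that the observable part of $A+LC$ is nilpotent. If $v\equiv0$, then $z-x$ lies in the unobservable subspace from time $n$ on. Hence

$$z(t+1)=Az(t)+Bu(t),\quad Cz(t)=y(t)\quad(t\ge n),\qquad z-x\to0.\tag{6}$$

## III. Separation From All Admissible Controllers

### A. Theoretical Results

The unknown-input rank condition at node $i$ is

$$\operatorname{rank}C_iB_{-i}=\operatorname{rank}B_{-i}.\tag{7}$$

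It is equivalent to $\ker S_i\cap\ker C_iB\subset\ker B$.

**Theorem 1.** Let Assumptions 1–3 hold and $v\equiv0$. The following are equivalent.

- (a) One distributed observer serves every admissible law under every wiring.
- (b) One distributed observer serves, under every wiring, every smooth admissible law that makes the origin of (3) GES.
- (c) Either $\rho(A)\le1$, or (7) holds at every node.

By Lemma 2, the observer in (a) preserves convergence to any GES solution of the nominal loop. Theorem 1 is deduced in Section VI-D from the next two theorems.

First let $\rho(A)\le1$. Take a dense sequence $\xi_1=0,\xi_2,\dots$ in $\mathbb R^n$, and a sequence $R_1,R_2,\dots$ in which every positive integer occurs infinitely often. All nodes output the same estimate $q(t)$, so the wiring is immaterial. They run epochs $k=1,2,\dots$, each with three steps.

*Step 1 (survey).* Output each of $\xi_1,\dots,\xi_k$ for $k!$ consecutive steps, and then output $0$ for $D$ steps. Tabulate the input returned for each point and each residue of time modulo $k!$.

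*Step 2 (return).* Compute a value $\bar z$ for the present state from $z(t-D)$, the table and the plant model. Among the sequences of surveyed points of length at most $k(1+\|\bar z\|)$, output one for which the table and the model predict the smallest final state norm.

*Step 3 (estimate).* At each time, compute

$$\tilde x(t)=A^Dz(t-D)+\sum_{s=t-D}^{t-1}A^{t-1-s}B\hat u(s).\tag{8}$$

If $s$ precedes this step, take $\hat u(s)$ from the table. Otherwise let $\hat u(s)=u(\sigma)$, where $\sigma$ minimizes $\|q(s)-q(\sigma)\|+d_0(s,\sigma)$ over $0\le\sigma<t-D$. Output $\tilde x(t)$ if $\|\tilde x(t)\|\le R_k$. If not, begin epoch $k+1$.

**Theorem 2.** Let Assumptions 2 and 3 hold, $v\equiv0$ and $\rho(A)\le1$. This observer serves every continuous law for which all solutions of (3) eventually stay in one fixed ball.

The proof is in Section VI-B. No Lipschitz condition is needed, so every continuous globally asymptotically stabilizing law is covered.

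For the converse, let $P$ be a matrix whose kernel is the spectral subspace of $A$ for the eigenvalues in the closed unit disk. Thus $Px$ is the exponentially unstable part of the state.

**Theorem 3.** Let Assumption 1 hold and $v\equiv0$. Fix a link schedule and a wiring such that

1. some read node violates (7), and
2. $PBE_l\ne0$ for every read node $l$.

For every distributed observer and every $x(0)$ with $Px(0)\ne0$, there is a smooth admissible law that makes the origin of (3) GES, but under which the state or an estimate in (2), (4) is unbounded. Its period, Lipschitz constant and stability constants can be fixed before the observer is chosen.

The proof is in Section VI-C. The law it constructs is periodic. For a real unstable mode and longer latency, time-invariant laws already suffice.

**Proposition 1.** Let $v\equiv0$, let $A$ have a real eigenvalue $\lambda>1$, let $A+BK$ be Schur, and let $\delta>0$. There is an $\ell$ with the following property. Suppose all controllers read a node whose information at time $t$ does not depend on inputs applied after $t-\ell$. Then every distributed observer fails to serve some law $Kx+\Delta(x)$, where $\Delta(0)=0$ and $\Delta$ is $\delta$-Lipschitz.

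For small $\delta$, all these laws make the origin of (3) GES. The proof is in Section VI-E.

### B. Application in Heterogeneous Multi-Agent Systems

Consider $N\ge2$ dynamically decoupled agents $(\breve A_i,\breve B_i,\breve C_i)$, each stabilizable and detectable, on a network satisfying Assumption 3. This is the discrete-time version of the setting in [1, Section III-B]. Each agent knows its own input and output, and its controller reads its own estimate of the joint state. Then $C_iB_{-i}=0$.

- If $\rho(\breve A_i)\le1$ for all $i$, Theorem 2 gives one observer for all admissible cooperative laws. This includes sampled integrator chains of any length.
- If $\rho(\breve A_i)>1$ for all $i$, stabilizability gives both conditions of Theorem 3. No such observer exists, even on a complete graph with one-step links.

For example, sample two agents $\dot x_i=\alpha x_i+u_i$, $y_i=x_i$, with a zero-order hold of period $h$. For every $h>0$, separation from all admissible laws holds if and only if $\alpha\le0$.

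## IV. Separation From Asymptotically Homogeneous Controllers

### A. Theoretical Results

Call a continuous map $\Phi$ *asymptotically homogeneous* if $\Phi(s\xi)/s$ converges as $s\to\infty$, uniformly for bounded $\xi$. Equivalently,

$$\tilde\Phi(a,\xi)=a\,\Phi(\xi/a),\qquad a>0,$$

extends continuously to $a=0$. The second description shows that the property is preserved by sums, stacking and composition.

The controllers may now be dynamic. When all of them read the same signal $q=x+e$, we require the following.

**(H1)** For some $\nu$ and all $t\ge\nu$,
$$u(t)=\Phi_t\big(q(t),\dots,q(t-\nu),u(t-1),\dots,u(t-\nu)\big),$$
where $\Phi_t$ is asymptotically homogeneous and periodic in $t$.

**(H2)** For the given initial conditions and $v$, the finite-gain bound (5) holds for all error sequences $e$.

The observer knows neither $\nu$, the period, nor the gain. Define

$$\eta(t)=\sum_{k=1}^DA^{k-1}Bu(t-k),\qquad \pi(t)=\operatorname{col}\big(q(t-1),u(t-D-1)\big),$$

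and $m(t)=1+\max_{s\le t}\|\pi(s)\|$. Compare two times by

$$d(t,s)=d_0(t,s)+\Big|\frac1{m(t)}-\frac1{m(s)}\Big|+\sum_{k\ge0}2^{-k}\Big\|\frac{\pi(t-k)}{m(t)}-\frac{\pi(s-k)}{m(s)}\Big\|.$$

Every node outputs $0$ for $t<D$. Afterwards it finds $\sigma(t)$ minimizing $d(t,s)$ over $0\le s\le t-D$, and outputs

$$\hat x_i(t)=q(t)=A^Dz(t-D)+\frac{m(t)}{m(\sigma(t))}\,\eta(\sigma(t)).\tag{9}$$

Everything in (9) is available at time $t$.

**Theorem 4.** Let Assumptions 2 and 3 hold and let $v$ be bounded. With observer (9) and any controllers satisfying (H1) and (H2), the state, inputs and estimates are bounded. Moreover, $\hat x_i-x-e^\circ\to0$, where

$$e^\circ(t)=A^D\big(z(t-D)-x(t-D)\big)-\sum_{k=1}^DA^{k-1}B_vv(t-k).$$

The signal $e^\circ$ does not depend on the controllers, and it tends to zero if $v\equiv0$.

The proof is in Section VI-F. The signal $e^\circ$ is the error of a central $D$-step predictor that knows all control inputs without delay.

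### B. Examples

Subject to (H2), Theorem 4 covers the following controllers.

- Linear dynamic controllers of any order, including generators of sinusoidal references with unknown frequencies. The Cayley–Hamilton theorem gives (H1).
- Linear laws plus a bounded continuous term, such as boundary-layer sliding mode laws with constant gains.
- Globally Lipschitz semialgebraic laws, including saturated and continuous piecewise affine ones. Here $\Phi(s\xi)/s$ is bounded and semialgebraic in $s\ge1$, so it converges. The common Lipschitz constant makes the convergence locally uniform.
- Feedforward neural networks with ReLU or tanh activations.

**Remark 1.** Theorems 2 and 4 establish existence, with no convergence rate or transient bound. Unlike the observer of [1], their observers use the global model, relay delayed records exactly, and store their history. The observer of Theorem 2 also outputs deliberately inaccurate estimates for a finite time. Theorem 3 applies even when all of this is allowed.

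## V. Conclusion

Under latency and Assumptions 1–3, a disturbance-free linear plant admits one observer for all admissible controllers exactly when it has no exponentially unstable mode or every node satisfies (7). For finite-gain stabilizing, asymptotically homogeneous controllers, neither condition is needed.

The exact condition for time-invariant laws alone is not determined here. Nor is the one for a fixed wiring in which some read node cannot excite an unstable mode.

## VI. Appendix

### A. Proof of Lemma 3

Under inputs from a finite set, the stable spectral component is bounded by a constant from time $\|x(0)\|$ on. It therefore suffices to assume that all eigenvalues have modulus one, and to bring the state into a fixed ball and keep it there.

*Step 1: A finite alphabet.* Let $W$ be the subspace parallel to the affine hull of $V$. The pair $(A,W)$ is controllable. Otherwise a left eigenvector $w$ annihilates $W$, and $|w^*(x-x')|$ is constant along any two solutions, contrary to the hypothesis.

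The relative interior of $\operatorname{conv}V$ meets $\operatorname{Im}(I-A)$. Otherwise a separating vector $w\ne0$ satisfies $w^\top A=w^\top$ and $w^\top\omega\ge0$ on $V$. Then $w^\top x$ never decreases, which is again impossible.

Take a point $(I-A)x^*$ in this intersection. Subtract it from $V$, and subtract $x^*$ from the state. Now $V\subset W$, and $0$ is interior to $\operatorname{conv}V$ in $W$. By density and compactness of the unit sphere, there are a finite $V_1\subset V_0$ and $\mu>0$ with

$$\max_{\omega\in V_1}s^\top\omega\ge4\mu\|s\|,\qquad s\in W.$$

The maximizer satisfies $\|s-\omega\|^2\le\|s\|^2-8\mu\|s\|+\max_{V_1}\|\omega\|^2$. Hence, for $R$ large enough,

$$s\in W,\ \ \|s\|\le R+2\mu\quad\Longrightarrow\quad\min_{\omega\in V_1}\|s-\omega\|\le R.\tag{10}$$

*Step 2: Small unquantized inputs.* Let $\Pi$ be the orthogonal projection onto $W$. For a unit vector $w$, put $a_k=\|\Pi(A^{-k})^\top w\|$. Controllability gives $a_j\ge c_1>0$ for some $0\le j<n$, with $c_1$ independent of $w$. The Cayley–Hamilton theorem for $A^{-\tau}$ gives $a_j\le2^n\sum_{l=1}^na_{j+l\tau}$. Summing over $\tau=1,\dots,T$ yields

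$$\sum_{k=1}^{n(T+1)}a_k\ge\frac{c_1T}{n2^n}.$$

The left side times $\mu$ is the support function of the set of states that inputs in $W$ of norm at most $\mu$ steer to zero in $n(T+1)$ steps. So such an input $\bar\omega$ steers $x$ to zero in $O(1+\|x\|)$ steps. Extend $\bar\omega$ by zero.

*Step 3: A filter.* There are finitely many reals $h_k$, $k\ge1$, with

$$\sum_kh_kA^{-k}=I,\qquad\sum_k|h_k|\le1+\mu/R.\tag{11}$$

To see this, let $\mathcal C=\operatorname{conv}\{\pm A^{-k}:k\ge1\}$. Its span contains $I$, and $0$ is interior to $\mathcal C$ in that span. It is thus enough to show $I\in\overline{\mathcal C}$.

If not, a linear functional $\varphi$ satisfies $|\varphi(A^{-k})|\le1<\varphi(I)$ for all $k\ge1$. The sequence $\varphi(A^{-k})$, $k\ge0$, is a sum of polynomials times unimodular exponentials. Boundedness forces the polynomials to be constant. By simultaneous Dirichlet approximation, the sequence then returns arbitrarily close to $\varphi(I)$, a contradiction.

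*Step 4: Quantization.* Set $s(t)=\bar\omega(t)+\sum_kh_ke(t-k)$. By (10), (11) and induction, we can choose $\omega(t)\in V_1$ so that $e(t)=s(t)-\omega(t)$ has norm at most $R$. At time $t$, the solutions driven by $\omega$ and $\bar\omega$ differ by

$$\sum_{\tau<t}A^{t-1-\tau}\Big(\sum_{k\le t-1-\tau}h_kA^{-k}-I\Big)e(\tau).$$

By (11), only a fixed number of the most recent terms are nonzero. The difference is therefore bounded independently of $t$ and $x$. ∎

### B. Proof of Theorem 2

Let $p$ be the period of $\kappa$.

Suppose first that some epoch never ends. Then $q$ is bounded. By Lemma 1, the distances minimized in Step 3 tend to zero. Eventually $\sigma\equiv s\pmod p$, and uniform continuity on bounded sets gives $\hat u(s)-u(s)\to0$. By (6) and (8), $q-x\to0$, and so $x$ is bounded.

It remains to exclude infinitely many epochs. Suppose there are infinitely many. Apply Lemma 3 to $A^p$ and

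$$V=\Big\{\sum_{j=0}^{p-1}A^{p-1-j}B\kappa(j,\zeta_j):\ \zeta_j\in\mathbb R^n\Big\},$$

with $V_0$ obtained by restricting the $\zeta_j$ to the dense sequence. The solutions of (3) verify its hypothesis.

For large $k$, the table is exact because $p\mid k!$, and it contains all points needed for $V_1$. By (6), Step 2 then predicts $z$ exactly. Prefix the sequence from Lemma 3 with fewer than $p$ zeros to align the phase. For large $k$, the result is among the sequences compared in Step 2. Hence Step 3 starts with $\|x\|\le r$, where $r$ is independent of $k$. Take $r$ larger than the radius of the ball in the theorem.

There are $\varepsilon\in(0,1)$ and an integer $R$ such that every solution of

$$x(t+1)=Ax(t)+B\kappa(t,x(t)+e(t))$$

starting in $\|x\|\le r$ satisfies $\|x(t)\|\le R-1$ as long as the preceding errors are at most $\varepsilon$. Indeed, from each phase and each point of this closed ball, the solution of (3) is in the open ball at some later time. This persists for nearby points and small errors, with bounded intermediate states. A finite cover gives $\varepsilon$ and $R$.

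Now consider large $k$ with $R_k=R$. For any time $s$ in Step 3 and any $q(s)$ of norm at most $R$, the survey contains a sample whose distance from $(s,q(s))$ tends to zero uniformly as $k\to\infty$. By uniform continuity on the ball of radius $R+1$, the input errors in (8) are uniformly small. Together with (6), this gives $\|\tilde x-x\|\le\varepsilon$ at every evaluation of (8) in the epoch.

By induction on time, $\|x\|\le R-1$ and $\|\tilde x\|\le R$. The epoch never ends, a contradiction. ∎

### C. Proof of Theorem 3

The law will be linear except on a sequence of small balls and shells. When an estimate enters a ball, the law gives the plant a large kick. The observer must eventually respond with a large estimate, and the next ball is placed there. Latency lets us steer the *nominal* trajectories leaving one ball away from the next, without changing that response.

*Step 1: Constants.* The ray of $a$ is $\{\alpha a:\alpha\ge0\}$. Call two vectors *apart* if their rays meet only at $0$. We use two facts.

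- For any $a$ and any $b\ne0$, some $a+\alpha b$ with $\alpha\in\mathbb R$ is apart from $a$. Take $\alpha=1$ if $a,b$ are independent, and otherwise make the sum zero.
- If two vectors are apart, compactness gives $c>0$ such that every $q$ has distance at least $2c\|q\|$ from one of their rays. We then say that $q$ is *far* from that ray.

Choose $K$ so that $F=A+BK$ is Schur and injective on the reachable subspace. Choose coordinates and $\gamma$ with $\|F\|<\gamma<1$.

For each read node $l$, choose $f^l=E_lf^l$ with $\|Bf^l\|=1$ and $PBf^l\ne0$. Normalize $P$ so that $\|PBf^l\|\ge1$ and $\|PAx\|\ge\lambda\|Px\|$ for some $\lambda>1$. Fix $\mu\in(1,\lambda)$. Let $i$ be a read node violating (7), and choose $f^0$ with

$$S_if^0=0,\qquad C_iBf^0=0,\qquad Bf^0\ne0.$$

For each $f=\pm f^l$, with $l$ a read node, fix the following vectors.

- For each $f^*$ among $f^0$ and the $f^{l'}$, a *variant* $f'=f+\alpha f^*$ such that $Bf$ and $Bf'$ are apart.
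- A multiple $g(f)$ of $f^i$ such that $ABf$ and $ABf+Bg(f)$ are apart.

Let $\Lambda\ge2$ bound all the numbers $1+\|Bf'\|$ and $\|A\|+\|Bg(f)\|$. Choose $\tau_0$ with $\Lambda\|F\|^{\tau-1}\le\gamma^\tau$ for $\tau\ge\tau_0$. The constant $c_0$ in (15) below depends only on the data fixed so far.

Next choose a small $\varepsilon\in(0,1)$ and put $\theta_j=4\Lambda\varepsilon\mu^j$. Take $J\ge2$ with $\theta_j>2\Lambda^2$ for $j>J$. Let $c\in(0,1/2]$ work in the second fact for all pairs $(Bf,Bf')$ and all pairs

$$F^{j-2}ABf,\qquad F^{j-2}\big(ABf+Bg(f)\big),\qquad2\le j\le J.$$

These are apart because $F$ is injective on the reachable subspace. Finally choose $M$, and then $p>\max\{J,\tau_0\}$, so large that

$$M\varepsilon^2\ge8\Lambda^2\gamma^{-\tau_0},\quad Mc\varepsilon>2\Lambda^2,\quad\varepsilon\mu^p\ge2,\quad\Lambda^2\gamma^{p-2}<\frac1{2M}.\tag{12}$$

In this order of choices we can also ensure

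$$c_0\sum_{j\ge1}\lambda^{-j}\Big(\varepsilon\mu^j+\frac1{M\varepsilon}+\mathbf 1_{p\mid j}\Big)\le\frac12.\tag{13}$$

Fix smooth cutoffs with values in $[0,1]$. Let $\psi(x)=1$ for $\|x\|\le1/2$ and $\psi(x)=0$ for $\|x\|\ge1$. Let $\chi=1$ on $[2\varepsilon,4\Lambda]$ and $\chi=0$ outside $(\varepsilon,5\Lambda)$. Congruences below are modulo $p$.

*Step 2: Construction.* Put $\kappa_0=Kx$ and

$$\kappa_k=\kappa_{k-1}+\mathbf 1_{t\equiv t_k}H_k\,\psi\Big(\frac{x-q_k}{\varrho_k}\Big)f_k+\mathbf 1_{t\equiv t_k+1}\,\chi\Big(\frac{\|x\|}{H_k}\Big)\big(\|x\|g_k-Kx\big),\tag{14}$$

where $r_k=\|q_k\|$ and $H_k=Mr_k$. *Ball* $k$ is the set where $t\equiv t_k$ and $\|x-q_k\|<\varrho_k$. *Shell* $k$ is the set where $t\equiv t_k+1$ and $\varepsilon H_k<\|x\|<5\Lambda H_k$. We will have $\varrho_k\le r_k/2$ and $r_{k+1}\ge\varepsilon H_k$. By (12), the balls are then pairwise disjoint, and so are the shells.

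Only estimates of read nodes are considered below. At the start of stage $k$, the point $q_k\ne0$ is the estimate of some node $l_k$ at time $t_k$ in the run of $\kappa_{k-1}$, and:

- **(I1)** All estimates at times $t\le t_k$ have norm at most $\varepsilon H_k/2$.
- **(I2)** All estimates at times $t<t_k$ with $t\equiv t_k$ have norm at most $r_k/2$.

Thus the new terms in (14) change no input before $t_k$.

To start, run $\kappa_0$. If all estimates are always zero, the state is unbounded and we are done. Otherwise let $t_1$ be the first time with a nonzero estimate, and $q_1$ the largest estimate at that time.

At stage $k$, write $H=H_k$. If all estimates at time $t_k$ are within $cr_k/2$ of $q_k$, set $\varrho_k=cr_k$ and $f^*=f^0$. Otherwise set $\varrho_k=cr_k/2$ and $f^*=f^l$, where node $l$ has a more distant estimate. Adding a multiple of $f^*$ to $f_k$ changes $u(t_k)$ by a multiple of $f^0$ in the first case, and not at all in the second. By (L), it leaves $\hat x_i(t_k+1)$ unchanged.

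Provisionally take $g_k=0$ and $f_k=\pm f^{l_k}$. The ball term adds exactly $Hf_k$ to $u(t_k)$, so one sign gives $\|Px(t_k+1)\|\ge H$. Use that sign. In the resulting run, declare an *alarm*

- at time $t_k+1$, if $\|\hat x_i\|\ge\varepsilon H$ or some estimate has norm at least $4\Lambda H$;
- at time $t_k+j$ with $j\ge2$, if some estimate has norm at least $\theta_jH$.

Suppose there is no alarm. At time $t_k+1$, the new shell cancels the linear term for every estimate of norm at least $2\varepsilon H$. At time $t_k+j$ with $j\ge2$, the estimates are bounded by $\theta_jH$. The terms from earlier stages are bounded by a constant times $H_{k-1}\le H/(M\varepsilon)$, and ball $k$ acts only when $p\mid j$. Therefore

$$\|PBu(t_k+j)\|\le c_0H\Big(\varepsilon\mu^j+\frac1{M\varepsilon}+\mathbf 1_{p\mid j}\Big),\qquad j\ge1.\tag{15}$$

By (13), $\|Px(t_k+j+1)\|\ge\lambda^jH/2$. The state is unbounded, and we stop with $\kappa=\kappa_k$.

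Otherwise let $t_{k+1}=t_k+j$ be the first alarm.

*Case $j=1$.* If $\|\hat x_i(t_k+1)\|\ge\varepsilon H$, keep $f_k$ or replace it by its variant along $f^*$, so that this estimate is far from the ray of $Bf_k$. The estimate is the same for both choices. In the resulting run, let $q_{k+1}$ be the largest estimate at time $t_k+1$ if its norm is at least $4\Lambda H$, and $\hat x_i(t_k+1)$ otherwise.

*Case $j\ge2$.* Let $q_{k+1}$ be the largest estimate at time $t_{k+1}$. If $j\le J$, choose $g_k\in\{0,g(f_k)\}$ so that $q_{k+1}$ is far from the ray of $F^{j-2}(ABf_k+Bg_k)$. This changes no input before $t_k+p+1$, because $g_k=E_ig_k$ and $\|\hat x_i(t_k+1)\|<\varepsilon H$. In particular, $q_{k+1}$ is unchanged.

In both cases $r_{k+1}\ge\varepsilon H$. Estimates up to time $t_{k+1}$ have norm at most

$$\max\{4\Lambda H,r_{k+1}\}\le4\Lambda r_{k+1}/\varepsilon\le\varepsilon H_{k+1}/2,$$

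which is (I1). For (I2), times up to $t_k$ are covered by the previous (I1). Any later time congruent to $t_{k+1}$ and preceding it is $t_k+j'$ with $1\le j'\le j-p$. Its estimates are below $4\Lambda H$ if $j'=1$, and below $\theta_{j'}H$ otherwise. By (12), both bounds are at most $\theta_jH/2\le r_{k+1}/2$.

If the construction never stops, let $\kappa=\lim\kappa_k$. Later terms do not alter earlier inputs, so the run of $\kappa$ contains every $q_k$. Its estimates are unbounded.

In either event the sum defining $\kappa$ is locally finite, so $\kappa$ is smooth. The terms in (14) have derivatives bounded independently of $k$, since $H_k/\varrho_k\le2M/c$. At most two are active at any point. Hence $\kappa$ is globally Lipschitz. It remains to prove that the origin of (3) is GES.

*Step 3: Nominal motion outside the balls.* Without the ball terms, the right side of (3) is $Fx$ outside the shells, and has norm at most $\Lambda\|x\|$ inside them.

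Consider consecutive shell visits, $\tau$ steps apart, on a trajectory segment that meets no ball. The norm is multiplied by at most $\Lambda\|F\|^{\tau-1}$, which is at most $\gamma^\tau$ if $\tau\ge\tau_0$.

If $\tau<\tau_0$, the two shells differ because $\tau<p$. Norms in different shells differ by a factor of at least $M\varepsilon^2/(5\Lambda)>\Lambda\gamma^{-\tau_0}$. So the second shell is the smaller one, and the multiplier is again at most $\gamma^\tau$. It follows that

$$\|x(t)\|\le\Lambda\gamma^{t-s-1}\|x(s)\|,\qquad t>s,\tag{16}$$

whenever no ball is visited during $[s,t)$.

*Step 4: Consecutive ball visits have decreasing indices.* Let a solution of (3) visit ball $k$ at time $s$, and next visit ball $l$ at time $s+\tau$. With $H=H_k$,

$$x(s+1)=\alpha Bf_k+\zeta,\qquad0\le\alpha\le H,\qquad\|\zeta\|\le2\Lambda H/M.\tag{17}$$

Hence $\|x(s+1)\|\le\Lambda H$. By (16), the norm stays at most $\Lambda^2H$ until time $s+\tau$.

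Suppose $l\ge k$. If $\tau\ge p$, then (12) and (16) give $\|x(s+\tau)\|<r_k/2$, which is impossible. So $\tau<p$, and $l\ne k$. Points of balls $l\ge k+2$ have norm above $M\varepsilon^2H/2>\Lambda^2H$. Thus $l=k+1$ and $r_{k+1}<2\Lambda^2H$. This forces $j=t_{k+1}-t_k\le J$, and therefore $\tau=j$.

If $j=1$, then $r_{k+1}<2\Lambda H$. By construction, $q_{k+1}$ is the estimate of node $i$ and is far from the ray of $Bf_k$. By (17), $x(s+1)$ is within $2\Lambda H/M$ of that ray.

If $j\ge2$, then $\|x(s+j)\|>\theta_jH/2$. By (16), the norms at times $s+1,\dots,s+j-1$ are at least $2\varepsilon H$. They are also at most $\Lambda^2H$, so only shell $k$ can be met at these times. It is met only at time $s+1$, where $\chi=1$. Consequently

$$x(s+j)=F^{j-2}\big(Ax(s+1)+\|x(s+1)\|Bg_k\big).$$

Here $\|Bf_k\|=1$. By (17), $x(s+j)$ is within $2\Lambda^2H/M$ of the ray of $F^{j-2}(ABf_k+Bg_k)$, from which $q_{k+1}$ is far.

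In both cases, every point of ball $k+1$ has distance at least $cr_{k+1}\ge c\varepsilon H>2\Lambda^2H/M$ from the ray in question. This contradiction proves $l<k$.

*Step 5: Exponential stability.* By (12), $r_{k+1}\ge6r_k$. Step 4 therefore shows that the norm at least halves between consecutive ball visits. By (16) and (17), $\tau$ steps after a visit, and up to the next one, the norm has been multiplied by at most $2\Lambda^2M\gamma^{\tau-2}$. There is $\bar\gamma\in[\gamma,1)$ with

$$\min\{1/2,\ 2\Lambda^2M\gamma^{\tau-2}\}\le\bar\gamma^\tau\qquad\text{for all }\tau\ge1.$$

Multiplying over the intervals between visits and the two end intervals gives $\|x(t)\|\le\bar c\,\bar\gamma^{t-s}\|x(s)\|$. All constants were determined in Step 1, independently of the observer. ∎

### D. Proof of Theorem 1

Clearly (a) implies (b).

If (c) fails, wire all controllers to a node that violates (7). Since $\rho(A)>1$ and $(A,B)$ is stabilizable, $PB\ne0$. Theorem 3 shows that (b) fails.

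If $\rho(A)\le1$, Theorem 2 gives (a). Finally suppose (7) holds at every node. Choose $G_i$ with $G_i\operatorname{col}(S_i,C_iB)=B$. At time $t$, node $i$ starts from $\zeta(t-D)=z(t-D)$, iterates

$$\zeta(s+1)=A\zeta(s)+G_i\operatorname{col}\big(u_i(s),\ y_i(s+1)-C_iA\zeta(s)\big),$$

and outputs $\zeta(t)$. By (6) and induction, this equals $z(t)$ for $t\ge n+D$. The errors tend to zero, and Lemma 2 gives (a). ∎

### E. Proof of Proposition 1

Take $w\ne0$ with $w^\top A=\lambda w^\top$. By stabilizability there is a unit vector $f$ with $w^\top Bf>0$. Fix $\mu\in(1,\lambda)$ and $x(0)$ with $w^\top x(0)\ne0$. Suppose an observer serves all laws $Kx+\delta\varphi(\|x\|)f$, where $\varphi$ is 1-Lipschitz and $\varphi(0)=0$.

Let $q$ be the estimate that is read. Call $t$ a *jump* if $\|q(t)\|>\mu\max_{s<t}\|q(s)\|$. The run for $\varphi=0$ has a jump, since $q\equiv0$ would make the state unbounded.

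Given $\varphi$ and a jump $t$ of its run, put $r=\|q(t)\|$. Let $\varphi_\pm$ agree with $\varphi$ on $[0,r/\mu]$ and have slope $\pm1$ beyond it. Their runs share the original inputs before $t$, and share their estimates with each other before $t+\ell$. Boundedness of both states gives

$$\sum_{j\ge0}\lambda^{-j}w^\top B\big(u_+(t+j)-u_-(t+j)\big)=0.$$

The terms with $j<\ell$ are nonnegative, and the first equals $2\delta(1-1/\mu)r\,w^\top Bf$. If neither run has a later jump, then $\|q_\pm(t+j)\|\le\mu^jr$. The remaining terms then total at most $cr(\mu/\lambda)^\ell$ in modulus, where $c$ depends only on the plant, $K$, $\delta$, $w$ and $\mu$. For large $\ell$ this is impossible.

So one of the two runs has a later jump, and the argument can be repeated. The successive functions agree on intervals that exhaust $[0,\infty)$. Their limit is 1-Lipschitz, and its run contains all these jumps. Its estimates are unbounded, a contradiction. ∎

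### F. Proof of Theorem 4

Applying (H1) $D$ times gives, for $t\ge\nu+D$,

$$\eta(t)=\Psi_t\big(\pi(t),\dots,\pi(t-\nu-D)\big),$$

where $\Psi_t$ is asymptotically homogeneous and periodic in $t$. Thus

$$\frac{\eta(t)}{m(t)}=\tilde\Psi_t\Big(\frac1{m(t)},\frac{\pi(t)}{m(t)},\dots,\frac{\pi(t-\nu-D)}{m(t)}\Big),$$

and the arguments lie in a fixed compact set.

The quantities compared by $d$ lie in a totally bounded space, so Lemma 1 gives $d(t,\sigma(t))\to0$. In particular, $\sigma(t)\to\infty$, and eventually $\sigma(t)$ has the same phase as $t$. Uniform continuity gives

$$\frac{\eta(\sigma(t))}{m(\sigma(t))}-\frac{\eta(t)}{m(t)}\to0.$$

By (2) and (9), the error $e=q-x$ therefore satisfies

$$\|e(t)-e^\circ(t)\|\le\varepsilon_t\,m(t),\qquad\varepsilon_t\to0.\tag{18}$$

The error $z-x$ obeys a Schur recursion driven only by $v$. Hence $e^\circ$ is bounded and independent of the controllers, and it tends to zero if $v\equiv0$.

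By (H2), $m(t)\le c'(1+\max_{s<t}\|e(s)\|)$. For large $t$, (18) then gives

$$\|e(t)\|\le c''+\tfrac12\max_{s<t}\|e(s)\|.$$

So $e$ is bounded, and hence so are $x$, $u$, $q$ and $m$. A second use of (18) gives $e-e^\circ\to0$. ∎
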